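# Online Robust PCA on Fast and Accelerating Subspaces via Defensive Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for online robust PCA require a subspace that is fixed, piecewise constant or slowly drifting. We show that speed and acceleration can be arbitrary. Let the subspace at time $t$ be $\exp(tB_1+\dots+t^dB_d)U_0\subset\mathbb R^p$, where $U_0$ and the commuting skew-symmetric matrices $B_j$ are unknown and of any size. One grossly corrupted sample is observed from each subspace. For fixed $d$, we give a polynomial-time online algorithm that predicts each subspace before its sample arrives. Its expected error, *summed over $n$ steps*, is $\mathrm{poly}(p)\log n$. It needs no initial estimate and no spectral gap. Under incoherence it tolerates adversarial outliers at the level that is optimal, up to a constant, for a motionless subspace. Random outliers may have any density below one, with rank proportional to $p$. The result extends to arbitrary finite families of rotation angles, including motions that no linear filter can predict.

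## 1 Introduction

Robust PCA recovers a low-dimensional subspace from samples with sparse gross errors (Candès et al., 2011). Feng et al. (2013) introduced OR-PCA, which processes the samples one at a time. One purpose of working online is to follow a subspace that moves, as the background of a video does when the camera moves. The clean data matrix may then have full rank, so batch robust PCA does not apply.

In the last section of their supplement, Feng et al. test OR-PCA on a rotating subspace $U_t=e^{\delta tB}U_0$, with one corrupted sample from each $U_t$. At $\delta=1$ the expressed variance levels off near $0.55$, and it is lower at higher speed. The difficulty appears fundamental. An $r$-dimensional subspace cannot be determined from one vector, and by the next step it has moved elsewhere.

We prove that this loss can be avoided, even if the rotation accelerates. Our contributions are the following.

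1. We give an online algorithm whose total prediction error over $n$ steps is logarithmic in $n$. It knows neither the planes of rotation nor the angles. It only knows a family that contains the angles, such as all polynomials of degree $d$.
2. We show that a single corrupted sample gives a direction which, in expectation, points from any candidate toward the true projector. We prove this for adversarial and for random outliers. It removes the need for initialization.
3. For products of rotations that do not commute, and with adversarial clean samples, we recover the samples with average error $O(\sqrt{\log n/n})$.

These results concern what is possible in polynomial time. The exponents are large, and the algorithm does not have the $O(pr)$ memory of OR-PCA.

## 2 Related Work

For a fixed $\mu$-incoherent subspace, batch methods tolerate an adversarial outlier fraction of order $1/(\mu r)$ (Hsu et al., 2011; Netrapalli et al., 2014). The closest tracking guarantees are those of NORST (Narayanamurthy & Vaswani, 2018, 2020). NORST is far cheaper than our method, and it constrains the outliers in each coordinate only on average over time. It needs an initial estimate and a piecewise constant subspace, with an extension to very small changes at each step. The piecewise constant model is adopted for identifiability (Vaswani & Narayanamurthy, 2018). Sasfi et al. (2024) analyze tracking under bounded drift, without gross errors.

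Structured motion has mostly been studied empirically. He et al. (2011) test a uniform rotation at speed $10^{-5}$. Blocker et al. (2023) fit a Grassmannian geodesic in batch and prove that their loss does not increase. They leave recovery guarantees and a streaming algorithm open. Saad-Falcon et al. (2024) use a constant-velocity regularizer. Geodesics are special uniform rotations, so our results cover piecewise geodesics with unknown change points. We know of no earlier recovery guarantee for an unknown fast rotation with one corrupted sample per step.

Signals that obey an unknown linear recurrence can be estimated in Gaussian noise by the adaptive filters of Juditsky and Nemirovski; see Ostrovskii (2024). Internal-model methods for time-varying optimization also rely on linear recurrences (Bastianello et al., 2024; van Weerelt et al., 2025). Accelerating rotations lie outside that setting. Suppose a line turns through the angle $ct^2$, with $c/\pi$ irrational. By Weyl's equidistribution theorem, its centered projectors at different lags are asymptotically uncorrelated. No fixed linear filter then predicts better than the mean, even from the exact past.

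Our predictor combines three known tools: defensive forecasting (Vovk et al., 2005; Foster & Hart, 2021), the online Newton step (Hazan et al., 2007), and the convex hull of projectors used in online PCA (Warmuth & Kuzmin, 2008). Betting with Newton steps and correcting the feedback by a normal vector follow Cutkosky & Orabona (2018).

Fast rates for sparse regression with a general design face computational barriers (Zhang et al., 2014). We avoid them because the modes of a rotation occupy orthogonal subspaces. MUSIC and rank-aware sparse recovery exploit a related property of directly observed batch data (Schmidt, 1986; Davies & Eldar, 2012).

## 3 Problem Formulation

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The norm $\|x\|_{(k)}$ is the sum of the $k$ largest $|x_j|$. Let $\mathcal H$ be the space of real symmetric $p\times p$ matrices, let $\operatorname{sym}(M)=(M+M^T)/2$, and put

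$$\mathcal K_0=\{X\in\mathcal H:\ 0\preceq X\preceq I,\ \operatorname{tr}X=r\}.$$

Every $X\in\mathcal K_0$ has $\|X\|\le\sqrt r$. We set $M/\|M\|=0$ when $M=0$.

Fix a horizon $n\ge5$ and unknown $r$-dimensional subspaces $U_1,\dots,U_n$, with orthogonal projectors $P_t$. At time $t$ the algorithm outputs a prediction $X_t$ of $P_t$. It then observes

$$z_t=v_t+e_t,$$

where $v_t$ is the clean sample and $e_t$ has support $\Omega_t$. The symbol $\mathbb E_t$ denotes expectation given everything before time $t$.

### 3.2 The motion

Let $\mathcal A$ be a known finite set of angle sequences $\varphi:\{1,\dots,n\}\to\mathbb R$ that contains the zero sequence. Split $\mathbb R^p$ into fixed orthogonal planes, together with one fixed line if $p$ is odd. An *$\mathcal A$-rotation* is a sequence of orthogonal matrices $R_t$ that turn the $a$-th plane through the angle $\varphi_a(t)$, for some such splitting and some $\varphi_a\in\mathcal A$.

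For a time interval $J$, define the model error

$$V(J)=\inf\sum_{t\in J}\|P_t-R_tOR_t^T\|.$$

The infimum runs over all $\mathcal A$-rotations and all rank-$r$ orthogonal projectors $O$. The sequences in $\mathcal A$ need not be smooth, bounded or separated from one another.

### 3.3 The samples and the outliers

**Assumption 1** [Boundedness] $\|v_t\|\le1$ and $\mathbb E_t\|(I-P_t)v_t\|\le\sigma$.

**Assumption 2** [Excitation] There is $\lambda\in(0,1]$ such that $\mathbb E_t\|MP_tv_t\|\ge\lambda\|MP_t\|$ for all matrices $M$.

Here $\sigma$ measures dense noise. Under Assumption 1, Assumption 2 follows from $\mathbb E_t[P_tv_tv_t^TP_t]\succeq\lambda P_t$. For $v_t$ uniform on the unit sphere of $U_t$, it holds with $\lambda=\sqrt{2/(\pi r)}$.

We use one of two outlier models.

**Assumption 3A** [Adversarial outliers] There are an integer $1\le k\le p/3$ and $\tau\in(0,1/2]$ such that $|\Omega_t|\le k$. Given the past and $v_t$, each coordinate belongs to $\Omega_t$ with probability at most $1/2-\tau$. Moreover, each $P_t$ lies in

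$$\mathcal K_k=\{X\in\mathcal K_0:\ \|x\|_{(3k)}\le\tau/30\text{ for every column }x\text{ of }X\}.$$

The outlier values are arbitrary, as is the dependence between corrupted coordinates. If $\max_j(P_t)_{jj}\le\mu r/p$, then $P_t\in\mathcal K_k$ whenever $k\le\tau p/(90\mu r)$.

**Assumption 3B** [Random outliers] We have $\sigma=0$ and $\|z_t\|\le b$ for some $b\ge1$. Given the past and $v_t$, the entries of $e_t$ are i.i.d. from a fixed symmetric law with variance $\varsigma^2$, and each is nonzero with probability $\rho<1$. For some $\theta\in(0,1]$, the event

$$\|e_t+u\|_1\ge\|e_t\|_1+\theta\|u\|\quad\text{for all }u\in U_t\tag{3.1}$$

fails with probability at most $\zeta=\lambda\theta^2(1-\rho)/(100p^2)$.

Event (3.1) says that $\ell_1$ regression would recover $v_t$, with a margin, if it were told $U_t$. Section 13 verifies it for random subspaces. The algorithm knows $r$ and the scalar parameters in the assumptions, except for $\sigma$.

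## 4 Algorithm for Tracking

The first component turns a prediction $X$ and a sample $z$ into a feedback matrix $g$. There is one version for each outlier model.

---

**Algorithm 4.1** Feedback under Assumption 3A

1. Compute $\hat v\in\arg\min_{\|a\|\le1}\ \|z-a\|_1+2\|(I-X)a\|_{(3k)}$.
2. Let $y$ equal $\operatorname{sign}(z-X\hat v)$ on the $3k$ entries of largest magnitude, and zero elsewhere.

**Return** $\hat v$ and $g=\operatorname{sym}(y\hat v^T)/\sqrt{3k}$.

---

**Algorithm 4.2** Feedback under Assumption 3B

1. Let $\Pi$ project onto $r$ leading eigenvectors of $X$.
2. Compute $a\in\arg\min_{a\in\operatorname{range}\Pi}\|z-a\|_1$ and a dual solution $y$. Thus $\|y\|_\infty\le1$, $\Pi y=0$ and $y^T(z-a)=\|z-a\|_1$.
3. Put $\hat v=a/\max(1,\|a\|)$, $\omega=168pr/(\theta\lambda^2)$, and
$$G_1=(I-X)(zz^T-\varsigma^2I),\qquad G_2=y\hat v^T,\qquad G_3=\frac{\Pi-X}{\|\Pi-X\|}.$$

**Return** $\hat v$ and $g=\operatorname{sym}(\omega G_1+G_2+G_3)/(3\omega b^2)$.

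---

In the two cases we set, respectively,

$$\mathcal K=\mathcal K_k,\quad\gamma=\frac{\tau\lambda}{5\sqrt{pr}};\qquad\qquad\mathcal K=\mathcal K_0,\quad\gamma=\frac{\lambda^3\theta^3(1-\rho)}{13000\,p^{5/2}rb^2}.\tag{4.1}$$

The second component chooses $X_t$. Define the set of *modes* $\mathcal M=\{\varphi\pm\varphi':\varphi,\varphi'\in\mathcal A\}$. Let $\mathcal Q$ be the convex set of triples $q=(Y,Z,A)$, where $Y,Z\in\mathcal H$ and $A$ is a self-adjoint operator on $\mathcal H$, such that

$$\|Y\|^2+\|Z\|^2\le2,\qquad0\preceq A\preceq\mathrm{Id},\qquad\operatorname{tr}A\le2.$$

A mode $\psi$ and a triple $q$ define a *test*

$$T_t(\psi,q;X)=\sqrt r\,\big(Y\cos\psi(t)+Z\sin\psi(t)\big)-A(X).$$

A test is a guess at one orthogonal component of the error $P_t-X$. For each mode and each starting time, a bettor learns $q$ and bets that the feedback will correlate with its test. The prediction is chosen so that the bettors cannot gain in total.

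---

**Algorithm 4.3** Defensive Subspace Tracking

**Input:** modes $\mathcal M$, set $\mathcal K$, rate $0<\eta\le1/(20\sqrt r)$.

Create a bettor $i=(\psi_i,t_i)$ with wealth $W_i=1$ for each element of $\mathcal M\times\{1,\dots,n\}$. From time $t_i$ on, it is *active* and runs its own online Newton step on $\mathcal Q$ (Lemma 6). Its current iterate is $q_i=(Y_i,Z_i,A_i)$.

**for** $t=1,\dots,n$ **do**

1. Predict
$$X_t\in\arg\min_{X\in\mathcal K}\sum_{i\text{ active}}W_i\Big(\tfrac12\langle X,A_i(X)\rangle-\langle T_t(\psi_i,q_i;0),X\rangle\Big).$$
2. Observe $z_t$ and obtain $\hat v_t,g_t$ from Algorithm 4.1 or 4.2.
3. Put $F_t=\sum_{i\text{ active}}W_iT_t(\psi_i,q_i;X_t)$ and $h_t=g_t-F_t/\|F_t\|$.
4. For each active $i$, multiply $W_i$ by $1+\eta\langle h_t,T_t(\psi_i,q_i;X_t)\rangle$. Then update $q_i$ with the loss
$$q\mapsto-\log\big(1+\eta\langle h_t,T_t(\psi_i,q;X_t)\rangle\big).$$

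**end for**

---

Each round solves $O(n|\mathcal M|)$ semidefinite-representable convex programs of size $\mathrm{poly}(p)$. We treat their solutions as exact. By comparison, a direct search would face $|\mathcal A|^{\lfloor p/2\rfloor}$ assignments of angles, in addition to the unknown planes.

## 5 Main Theoretical Results

**Theorem 1** [Logarithmic total error] Suppose Assumptions 1 and 2 hold, together with 3A or 3B. Run Algorithm 4.3 with (4.1) and $\eta=\gamma/(20\sqrt r)$. Put

$$\Lambda=30p^4\log n+\log(n|\mathcal M|),$$

and note that $|\mathcal M|\le2|\mathcal A|^2$. Then, for every interval $J\subseteq\{1,\dots,n\}$,

$$\mathbb E\sum_{t\in J}\|X_t-P_t\|\le\frac{34\sqrt r\,p^2\Lambda}{\gamma^2}+\frac4\gamma\big(V(J)+\sigma|J|\big).$$

Under Assumption 3A, we also have $\|\hat v_t-v_t\|\le9\sqrt k\,\big(\|X_t-P_t\|+\|(I-P_t)v_t\|\big)$.

Rounding $X_t$ to a nearest rank-$r$ projector at most doubles the error.

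**Corollary 1** [Arbitrary speed and acceleration] Let $\sigma=0$ and $d\ge1$. There is a family $\mathcal A$ of size $n^{O(d^2)}$ such that, under the assumptions of Theorem 1, the following statements hold with

$$\Gamma=O\big(\sqrt r\,p^2(p^4+d^2)\gamma^{-2}\log n\big).$$

1. If $U_t=\exp(tB_1+\dots+t^dB_d)U_0$ for any commuting skew-symmetric $B_j$, then
$$\mathbb E\sum_{t=1}^n\|X_t-P_t\|\le\Gamma.$$
2. If the trajectory has $L$ such pieces, each with its own $U_0$ and $B_j$, the bound is $L\Gamma$. The change times need not be known.
3. Suppose the subspace rotates in fixed planes, through angles whose derivatives of order $d+1$ are bounded by $\nu\in(0,1]$. Then the average expected error is at most $8\Gamma\,(1/n+\nu^{1/(d+2)})$, however large the first $d$ derivatives are.

The first claim includes the motion $e^{\delta tB}U_0$ of Feng et al. for every $\delta$ and $B$. It implies that the expected number of steps with error above $\varepsilon$ is at most $\Gamma/\varepsilon$. On an infinite stream we may restart every $n$ steps, with $n$ chosen so that $\Gamma/n\le\varepsilon$. This gives average error $\varepsilon$ with memory and time per sample that do not depend on the length of the stream.

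**Remark** [Necessary restrictions] The outlier limits in Assumption 3A are needed even without motion.

- Flipping the sign of one coordinate with probability $1/2$ makes two different lines indistinguishable. So the threshold $1/2$ is sharp.
- Let the subspace be spanned by $r$ indicator vectors with disjoint supports of size $p/(\mu r)$. Then $p/(\mu r)$ outliers can erase a coefficient of $v_t$. So, for fixed $\tau$, the order of $k$ is optimal for recovering samples under incoherence.

The dependence on $\log|\mathcal A|$ is also needed. If a line takes a random angle in $\{0,\pi/2\}$ at each of $\log_2|\mathcal A|$ steps, any predictor has expected error at least $1/\sqrt2$ at each of them.

Our second theorem drops both commutativity and excitation, at the price of a slower rate.

**Theorem 2** [Compound rotations and arbitrary samples] Suppose only Assumptions 1 and 3A hold. Define $V_m$ like $V(\{1,\dots,n\})$, but let $R_t$ be a product of $m$ $\mathcal A$-rotations, each with its own planes. Use the modes $\mathcal M=\{\pm\varphi_1\pm\dots\pm\varphi_{2m}:\varphi_j\in\mathcal A\}$ and the corresponding $\Lambda$. If $n\ge\Lambda$ and $\eta=\sqrt{\Lambda/n}/(20\sqrt r)$, then

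$$\mathbb E\sum_{t=1}^n\|\hat v_t-v_t\|\le\frac{22\sqrt{kp}}\tau\Big(43p^{2m}\sqrt{rn\Lambda}+2V_m+\sigma n\Big).$$

The proofs rest on four lemmas. Lemma 1 writes the error as a sum of orthogonal tests. Lemma 2 bounds the correlation of the feedback with any one test. Lemmas 3 and 4 show that the feedback correlates with the whole error.

## 6 Proof of Lemma 1

**Lemma 1** [Orthogonal decomposition of the error] Let $O_t=R_tOR_t^T$, where $R_t$ is an $\mathcal A$-rotation and $O$ is a rank-$r$ projector. There are $s\le p^2$ pairs $(\psi_l,q_l)\in\mathcal M\times\mathcal Q$ such that, for all $t$ and all $X\in\mathcal H$,

$$\sum_lT_t(\psi_l,q_l;X)=O_t-X,\qquad\sum_l\|T_t(\psi_l,q_l;X)\|^2=\|O_t-X\|^2.$$

*Proof.* Identify each plane of the rotation with $\mathbb C$. A real $2\times2$ block that maps plane $a'$ to plane $a$ is uniquely of the form $x\mapsto cx+c'\bar x$. The two summands are orthogonal in the Frobenius inner product. Conjugation by $R_t$ multiplies $c$ by $e^{\mathrm i(\varphi_a(t)-\varphi_{a'}(t))}$ and $c'$ by $e^{\mathrm i(\varphi_a(t)+\varphi_{a'}(t))}$.

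In a diagonal block of a symmetric matrix, $c$ is real and stays fixed. If $p$ is odd, the block joining the fixed line to plane $a$ turns through $\varphi_a(t)$, and the remaining diagonal entry stays fixed.

Hence $\mathcal H$ is an orthogonal sum of at most $p^2$ subspaces $\mathcal H_l$ that do not depend on $t$. Each is either a fixed line, for which we put $\psi_l=0$, or a plane that turns through some $\psi_l\in\mathcal M$.

Let $A_l$ be the orthogonal projector onto $\mathcal H_l$, and put $Y_l=A_l(O)/\sqrt r$. Let $Z_l$ be $Y_l$ turned through a right angle in $\mathcal H_l$, or zero if $\mathcal H_l$ is a line. Then $q_l=(Y_l,Z_l,A_l)\in\mathcal Q$, and

$$T_t(\psi_l,q_l;X)=A_l(O_t-X).$$

Both identities follow. $\square$

## 7 Proof of Lemma 2

**Lemma 2** [Every test is controlled] Suppose $\|g_t\|\le1$ and $P_t\in\mathcal K$ for all $t$. Then $\|h_t\|\le2$ and

$$\langle g_t,P_t-X_t\rangle\le\langle h_t,P_t-X_t\rangle.\tag{7.1}$$

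For every $\psi\in\mathcal M$, $q\in\mathcal Q$ and interval $J$, the numbers $x_t=\langle h_t,T_t(\psi,q;X_t)\rangle$ satisfy $|x_t|\le5\sqrt r$ and

$$\sum_{t\in J}x_t\le\eta\sum_{t\in J}x_t^2+\frac\Lambda\eta.\tag{7.2}$$

*Proof.* The bound on $h_t$ is immediate. The objective in step 1 has gradient $-F_t$ at $X_t$. Optimality gives $\langle F_t,P_t-X_t\rangle\le0$, which proves (7.1).

Every test has norm at most $(\sqrt2+1)\sqrt r$ on $\mathcal K$. Thus $|x_t|\le5\sqrt r$ and $|\eta x_t|\le1/4$, so all wealths stay positive. In round $t$ the total wealth changes by

$$\eta\langle h_t,F_t\rangle=\eta\big(\langle g_t,F_t\rangle-\|F_t\|\big)\le0.$$

Therefore no bettor ever has wealth above $n|\mathcal M|$.

The test is linear in $q$, so each loss in step 4 is $1$-exp-concave. Its gradient has norm at most $\frac43\eta\cdot2\sqrt{2r}\le\frac14$. The set $\mathcal Q$ has diameter at most $4$ and dimension at most $3p^4$. By Lemma 6, each bettor has regret at most $30p^4\log n$.

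Take the bettor with mode $\psi$ that starts at the first time in $J$. At the end of $J$, its cumulative loss is minus the logarithm of its wealth. Hence

$$\sum_{t\in J}\log(1+\eta x_t)\le\log(n|\mathcal M|)+30p^4\log n=\Lambda.$$

Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain (7.2). $\square$

## 8 Proof of Lemma 3

In this section and the next, we drop the index $t$ from all quantities except $\mathbb E_t$. The prediction $X\in\mathcal K$ is determined by the past.

**Lemma 3** [Feedback under adversarial outliers] Under Assumptions 1 and 3A, Algorithm 4.1 gives $\|g\|\le1$ and

$$\|\hat v-v\|\le5\sqrt{3k}\,\|(I-X)v\|,\tag{8.1}$$

$$\mathbb E_t\langle g,P-X\rangle\ge\frac\tau{\sqrt{6p}}\,\mathbb E_t\|(I-X)v\|-\sigma.\tag{8.2}$$

If Assumption 2 also holds, then $\mathbb E_t\langle g,P-X\rangle\ge\gamma\|P-X\|-2\sigma$.

*Proof.* The bound on $g$ follows from $\|y\|\le\sqrt{3k}$ and $\|\hat v\|\le1$. Put $\beta=\tau/30$, $x=(I-X)v$ and $u=\hat v-v$. Since $X,P\in\mathcal K_k$,

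$$\|Xu\|_{(3k)}\le\beta\|u\|_1,\qquad\|Pu\|_{(3k)}\le\beta\|u\|_1.\tag{8.3}$$

**Proof of the first claim.** The vector $v$ is feasible in step 1, so

$$\|e-u\|_1+2\|x+u-Xu\|_{(3k)}\le\|e\|_1+2\|x\|_{(3k)}.$$

The first term on the left is at least $\|e\|_1+\|u\|_1-2\|u_\Omega\|_1$. The second is at least $2\|u_\Omega\|_1-2\beta\|u\|_1-2\|x\|_{(3k)}$. Hence $(1-2\beta)\|u\|_1\le4\|x\|_{(3k)}$, and

$$\|u\|_1\le5\|x\|_{(3k)}\le7.5\|x\|_{(2k)}.\tag{8.4}$$

This implies (8.1).

**Proof of the second claim.** Put $x'=x-Xu$, so that $z-X\hat v=e+x'$. Let $S$ index the $2k$ largest entries of $|x|$. Since $|S\cup\Omega|\le3k$,

$$y^T(e+x')=\|e+x'\|_{(3k)}\ge\|e\|_1-\|x'_\Omega\|_1+\|x'_{S\setminus\Omega}\|_1.$$

Using $y^Te\le\|e\|_1$ and (8.3), we get

$$y^Tx'\ge\|x_{S\setminus\Omega}\|_1-\|x_\Omega\|_1-\beta\|u\|_1.$$

We also have $(P-X)\hat v=x'+Pu-(I-P)v$. By (8.3) and (8.4),

$$y^T(P-X)\hat v\ge\|x_{S\setminus\Omega}\|_1-\|x_\Omega\|_1-15\beta\|x\|_{(2k)}-\sqrt{3k}\,\|(I-P)v\|.\tag{8.5}$$

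The right side does not involve the outlier values.

Condition on the past and on $v$. This fixes $x$ and $S$. Let $\pi_j$ be the conditional probability that $j\in\Omega$. The mean of $\|x_{S\setminus\Omega}\|_1$ is at least $(\frac12+\tau)\|x\|_{(2k)}$. Since $2\pi_j\le1$ and $\sum_j2\pi_j\le2k$, the mean of $\|x_\Omega\|_1$ is at most $\frac12\|x\|_{(2k)}$. The first three terms on the right of (8.5) therefore have mean at least $\frac\tau2\|x\|_{(2k)}$.

Finally,

$$\|x\|^2\le\|x\|_\infty\|x\|_1\le\frac p{2k}\|x\|_{(2k)}^2.$$

Dividing (8.5) by $\sqrt{3k}$ and averaging over $v$ gives (8.2).

**Proof of the third claim.** We have $\|(I-X)v\|\ge\|(P-X)Pv\|-\|(I-P)v\|$. Assumption 2 and Lemma 5 give

$$\mathbb E_t\|(I-X)v\|\ge\frac\lambda{\sqrt{3r}}\|P-X\|-\sigma.$$

Substituting into (8.2) completes the proof. $\square$

## 9 Proof of Lemma 4

**Lemma 4** [Feedback under random outliers] Under Assumptions 1, 2 and 3B, Algorithm 4.2 gives $\|g\|\le1$ and $\mathbb E_t\langle g,P-X\rangle\ge\gamma\|P-X\|$.

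*Proof.* Since $p\varsigma^2\le b^2$, we have $\|G_1\|\le2b^2$. Also $\|G_2\|+\|G_3\|\le\sqrt p+1\le\omega$. Thus $\|g\|\le1$. Put

$$\Delta=P-\Pi,\qquad\epsilon=\|\Delta\|,\qquad\delta=\|P-X\|,\qquad\kappa=\frac{\theta^2(1-\rho)}{12p^{3/2}}.$$

The matrix $\Pi$ is a nearest rank-$r$ projector to $X$, so $\epsilon\le2\delta$. We will prove three bounds:

$$\mathbb E_t\langle G_1,P-X\rangle\ge\lambda^2\delta^2/(3r),\tag{9.1}$$

$$\mathbb E_t\langle G_2,P-X\rangle\ge\kappa\lambda\epsilon/2-13p\epsilon^2/\theta,\tag{9.2}$$

$$\langle G_3,P-X\rangle\ge\|\Pi-X\|-\epsilon^2.\tag{9.3}$$

The negative terms total at most $56p\delta^2/\theta$, which equals $\omega$ times the right side of (9.1). The remaining terms total at least $\kappa\lambda\delta/2$, because $\delta\le\epsilon+\|\Pi-X\|$. Since $\kappa\lambda/(6\omega b^2)\ge\gamma$, the lemma follows.

**Proof of (9.1).** Given $v$, the mean of $zz^T-\varsigma^2I$ is $vv^T$. As $Pv=v$, the left side of (9.1) equals $\mathbb E_t\|(P-X)v\|^2$. Now apply Jensen's inequality, Assumption 2 and Lemma 5.

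**Proof of (9.3).** The matrix $G_3$ commutes with $\Pi$. Direct expansion gives

$$\Pi\Delta\Pi=-\Pi\Delta^2\Pi,\qquad(I-\Pi)\Delta(I-\Pi)=(I-\Pi)\Delta^2(I-\Pi).$$

Hence $|\langle G_3,\Delta\rangle|\le\|\Delta^2\|\le\epsilon^2$. Adding $\langle G_3,\Pi-X\rangle=\|\Pi-X\|$ proves (9.3).

**Proof of (9.2).** The vector $X\hat v$ lies in the range of $\Pi$, so $\langle G_2,P-X\rangle=y^TP\hat v$. Since $Py=\Delta y$,

$$|y^TP\hat v|\le\|Py\|\le\sqrt p\,\epsilon.\tag{9.4}$$

This already implies (9.2) if $\epsilon>\theta/(4\sqrt p)$. Assume from now on that $\epsilon\le\theta/(4\sqrt p)$.

Let $f_e(u)=\operatorname{sign}(e)^Tu+\|u_{\Omega^c}\|_1$, where $\Omega$ is the support of $e$. This is the directional derivative of the $\ell_1$ norm at $e$. It is $\sqrt p$-Lipschitz, and $f_e(u)\le\|e+u\|_1-\|e\|_1$. Event (3.1) says that $e$ belongs to

$$\mathcal G=\{e:\ f_e(u)\ge\theta\|u\|\text{ for all }u\in U\}.$$

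The set $\mathcal G$ is closed under negation and under setting an entry to zero.

*Step 1: linearization.* Let $e\in\mathcal G$, $x=v-a$ and $w=\Delta v$. Then $(I-P)x=\Delta a=w-\Delta x$. Comparing $a$ with the feasible point $\Pi v$ gives

$$\sqrt p\,\epsilon\ge\|e+x\|_1-\|e\|_1\ge f_e(x)\ge\theta\|x\|-2\sqrt p\,\epsilon(1+\|x\|).$$

Thus $\|\hat v-v\|\le\|x\|\le6\sqrt p\,\epsilon/\theta$. Moreover,

$$y^Tv=y^Tx=\|e+x\|_1-y^Te\ge f_e(x).$$

Define $\Phi(e)=\min_{u\in U}f_e(w+u)$, a minimum that is attained on $\mathcal G$. Since $x=w+Px-\Delta x$, we obtain

$$y^TP\hat v=y^Tv+(Py)^T(\hat v-v)\ge\Phi(e)-2\sqrt p\,\epsilon\|x\|\ge\Phi(e)-12p\epsilon^2/\theta.\tag{9.5}$$

*Step 2: symmetrization.* For $e\in\mathcal G$, put $\Psi(e)=\Phi(e)+\Phi(-e)$, and let $u,u'$ be the two minimizers. Then

$$\Psi(e)=\operatorname{sign}(e)^T(u-u')+\|(w+u)_{\Omega^c}\|_1+\|(w+u')_{\Omega^c}\|_1\ge f_e(u-u')\ge\theta\|u-u'\|.$$

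Consequently $\Psi(e)\ge0$, and

$$\|(w+u)_{\Omega^c}\|_1\le\Psi(e)+\sqrt p\,\|u-u'\|\le2\sqrt p\,\Psi(e)/\theta.$$

Apply this to the vector $e^j\in\mathcal G$ obtained by setting the $j$-th entry of $e$ to zero. We get $u_j\in U$ with

$$\|(w+u_j)_{\Omega^c\cup\{j\}}\|_1\le c_j:=2\sqrt p\,\Psi(e^j)/\theta.$$

Choose $i$ with $c_i$ smallest. Every $u\in U$ satisfies $\|u_{\Omega^c}\|_1=\frac12(f_e(u)+f_e(-u))\ge\theta\|u\|$. Hence $\|u_j-u_i\|\le2c_j/\theta$, and the $j$-th entry of $w+u_i$ has magnitude at most $3c_j/\theta$. Therefore

$$\operatorname{dist}(w,U)\le\frac{6\sqrt p}{\theta^2}\sum_{j=1}^p\Psi(e^j)\qquad\text{for }e\in\mathcal G.\tag{9.6}$$

*Step 3: averaging.* Condition on the past and on $v$. The vector $e^j$ has the law of $e$ given $e_j=0$. Using $\Psi\ge0$ and the symmetry of $e$,

$$\mathbb E\big[1_{\mathcal G}(e)\Psi(e^j)\big]\le\frac{\mathbb E[1_{\mathcal G}\Psi]}{1-\rho}=\frac{2\,\mathbb E[1_{\mathcal G}\Phi]}{1-\rho}.$$

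With (9.6), this gives $\mathbb E[1_{\mathcal G}\Phi]\ge\kappa(1-\zeta)\operatorname{dist}(w,U)$.

Next, $Pw=\Delta^2v$, so $\operatorname{dist}(w,U)\ge\|\Delta v\|-\epsilon^2$. Also $\|\Delta P\|=\epsilon/\sqrt2$, so $\mathbb E_t\|\Delta v\|\ge\lambda\epsilon/\sqrt2$. We use (9.5) on $\mathcal G$ and (9.4) on its complement:

$$\mathbb E_t[y^TP\hat v]\ge\kappa(1-\zeta)\Big(\frac{\lambda\epsilon}{\sqrt2}-\epsilon^2\Big)-\frac{12p\epsilon^2}\theta-\zeta\sqrt p\,\epsilon.$$

Since $\zeta\le0.01$ and $\zeta\sqrt p=0.12\kappa\lambda$, this implies (9.2). $\square$

## 10 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix $O_t=R_tOR_t^T$ as in Lemma 1. Write

$$V=\sum_{t\in J}\|P_t-O_t\|,\qquad\mathcal E=\sum_{t\in J}\|P_t-X_t\|.$$

Apply (7.2) to each test from Lemma 1 and add the inequalities. Since $\|h_t\|\le2$ and $\|O_t-X_t\|\le2\sqrt r$,

$$\sum_{t\in J}\langle h_t,O_t-X_t\rangle\le4\eta\sum_{t\in J}\|O_t-X_t\|^2+\frac{p^2\Lambda}\eta\le0.4\gamma(\mathcal E+V)+\frac{p^2\Lambda}\eta.$$

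This is where orthogonality is used: the quadratic terms of the separate tests are bounded by the squared error itself. By (7.1) and $\gamma\le1$,

$$\sum_{t\in J}\langle g_t,P_t-X_t\rangle\le0.4\gamma\mathcal E+2.4V+\frac{20\sqrt r\,p^2\Lambda}\gamma.$$

By Lemma 3 or Lemma 4, the left side has expectation at least $\gamma\,\mathbb E\mathcal E-2\sigma|J|$. Rearranging and taking the infimum over $O_t$ proves the main bound. The bound on $\hat v_t$ follows from (8.1). $\square$

*Proof of Corollary 1.* Let $\mathcal A$ consist of the polynomials $\sum_{j=1}^dc_jt^j$ in which $c_j\in[0,2\pi)$ is a multiple of $2\pi/(4dn^{j+1})$. Then $|\mathcal A|=n^{O(d^2)}$. On $\{1,\dots,n\}$, every polynomial of degree at most $d$ without constant term is within $1/n$ of a member of $\mathcal A$, modulo $2\pi$. Constant terms are absorbed into $O$.

Changing every angle by at most $\alpha$ changes the projector by at most $2\sqrt r\,\alpha$. Hence $V(J)\le2\sqrt r$ whenever the angles are polynomials of degree at most $d$ on $J$. Put

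$$\Gamma=34\sqrt r\,p^2\Lambda/\gamma^2+8\sqrt r/\gamma.$$

Commuting skew-symmetric matrices have a common orthogonal splitting into invariant planes and at most one line. Theorem 1 therefore gives the first claim. Applying it to each piece gives the second.

For the third claim, cut time into at most $2n/\ell$ intervals of length at most $\ell=\min(n,\lfloor\nu^{-1/(d+2)}\rfloor)$. On each interval, Taylor's theorem gives

$$V(J)\le2\sqrt r\,(1+\nu\ell^{d+2})\le4\sqrt r.$$

Each interval thus contributes at most $2\Gamma$. The average error is at most $4\Gamma/\ell$, which implies the claim. $\square$

## 11 Proof of Theorem 2

*Proof.* Each factor of $R_t$ is a sum of $p$ terms $e^{\pm\mathrm i\varphi(t)}uu^*$, with fixed complex unit vectors $u$ and $\varphi\in\mathcal A$. So $O_t=R_tOR_t^T$ is a sum of $p^{2m}$ terms $e^{\mathrm i\psi(t)}M$, where $\psi\in\mathcal M$ and $M$ is a fixed complex matrix with $\|M\|\le1$.

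The real symmetric part of each term is a test with $A=0$. In addition, $-X$ is a sum of at most $p^2$ tests with $Y=Z=0$ and $A$ a rank-one projector. Thus $O_t-X_t$ is a sum of at most $2p^{2m}$ tests. By Lemma 2,

$$\sum_{t=1}^n\langle h_t,O_t-X_t\rangle\le2p^{2m}\Big(25r\eta n+\frac\Lambda\eta\Big)\le43p^{2m}\sqrt{rn\Lambda}.$$

Combining this with (7.1) and (8.2), we obtain

$$\frac\tau{\sqrt{6p}}\,\mathbb E\sum_{t=1}^n\|(I-X_t)v_t\|\le43p^{2m}\sqrt{rn\Lambda}+2V_m+\sigma n.$$

The theorem follows from (8.1), since $5\sqrt{18}<22$. $\square$

## 12 Technical Lemmas

**Lemma 5** [The error is visible on the subspace] If $X\in\mathcal K_0$ and $P$ is a rank-$r$ orthogonal projector, then $\|P-X\|\le\sqrt{3r}\,\|(P-X)P\|$.

*Proof.* Put $N=I-P$ and $c=\|(P-X)P\|$. Splitting into blocks gives $\|P-X\|^2\le2c^2+\|NXN\|^2$. Since $X\succeq0$ and $\operatorname{tr}X=r$,

$$\|NXN\|\le\operatorname{tr}(NXN)=\langle P,(P-X)P\rangle\le\sqrt r\,c.\qquad\square$$

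**Lemma 6** [Online Newton step, Hazan et al. 2007] Let $\mathcal Q\subset\mathbb R^K$ be compact and convex, with diameter at most $D$. Let $\ell_1,\ell_2,\dots$ be any differentiable losses such that $e^{-\ell_t}$ is concave and $\|\nabla\ell_t\|\le G$ on $\mathcal Q$. The online Newton step chooses $q_t$ from the earlier losses, using one rank-one matrix update and one convex quadratic minimization over $\mathcal Q$ per round. For $n\ge5$, $n'\le n$ and all $q\in\mathcal Q$,

$$\sum_{t=1}^{n'}\big(\ell_t(q_t)-\ell_t(q)\big)\le5(1+GD)K\log n.$$

**Lemma 7** [Gaussian comparison, Gordon 1985] Let $G\in\mathbb R^{s\times r}$ and $\xi\in\mathbb R^s$ have i.i.d. standard normal entries. If all vectors of a finite set $\mathcal Y\subset\mathbb R^s$ have norm $c$, then

$$\mathbb E\min_{\|x\|=1}\max_{y\in\mathcal Y}y^TGx\ge\mathbb E\max_{y\in\mathcal Y}y^T\xi-c\sqrt r.$$

## 13 Robust Tracking from a Random Initial Subspace

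We now show that Assumption 3B allows any outlier density below one, with rank proportional to $p$.

**Proposition 1** [Dense outliers and linear rank] Let $U_t=R_tU_0$, where the $R_t$ are fixed orthogonal matrices and $U_0$ is uniformly random. Suppose $1\le r\le(1-\rho)^2p/400$. Let $e_t$ be independent of $U_0$, with i.i.d. entries that are nonzero with probability $\rho$. With probability at least

$$1-3n\zeta^{-1}e^{-(1-\rho)^2p/250}$$

over $U_0$, event (3.1) with $\theta=1$ has failure probability at most $\zeta$ at every $t\le n$.

*Proof.* Fix $t$. We may write $U_t$ as the range of a $p\times r$ standard Gaussian matrix $G$. By Chernoff's bound, $s=|\Omega^c|\ge(1-\rho)p/2$, except with probability $e^{-(1-\rho)p/8}$. Condition on such an $e$.

For unit vectors $x$,

$$f_e(Gx)\ge\|(Gx)_{\Omega^c}\|_1-\|G^T\operatorname{sign}(e)\|.$$

Lemma 7 with $\mathcal Y=\{\pm1\}^s$ gives

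$$\mathbb E\min_{\|x\|=1}f_e(Gx)\ge s\sqrt{2/\pi}-2\sqrt{pr}\ge0.29(1-\rho)p.$$

The minimum is a $\sqrt p$-Lipschitz function of $G$. By Gaussian concentration, it is at least $0.2(1-\rho)p$, except with probability $e^{-(1-\rho)^2p/250}$. The operator norm of $G$ is at most $3\sqrt p$, except with probability $e^{-p/2}$.

Outside these three events, every $u\in U_t$ satisfies

$$f_e(u)\ge\frac{(1-\rho)\sqrt p}{15}\|u\|\ge\|u\|,$$

which is (3.1). Markov's inequality over $U_0$ and a union bound over $t$ finish the proof. $\square$

For fixed $\rho<1$ and $\lambda\ge1/\mathrm{poly}(p)$, Corollary 1 therefore applies to a random initial subspace over horizons exponential in $p$, whatever the generators $B_j$ are.

## 14 Conclusions

Online robust PCA does not require slow change. A subspace that rotates with unknown speed and acceleration of any size can be tracked from one corrupted sample per step, in polynomial time and with logarithmic total error.

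Three questions remain open. Our bounds control the sum of the errors, and we have not shown that the error is small at every late step. For products of noncommuting rotations we obtain only the rate in Theorem 2. Finally, for fixed $d$ and $\lambda\asymp r^{-1/2}$, the bound under adversarial outliers is $O(p^7r^{5/2}\tau^{-2}\log n)$, and a practical method would need a much smaller dependence on $p$ in error, time and memory.
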